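# The Price of Lock-Step Coupling: A Sharp Variance Limit for Gradient Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

*Gradient inference* (Arya et al., PLDI 2026) estimates the gradient of a probabilistic program by coupling two runs, sampling one, and applying probabilistic inference to the other. We determine how far its worst-case variance can be reduced by optimizing both the coupling and the inference algorithm. We consider straight-line programs with output in $[0,1]$, $n$ parameter-dependent draws of bounded Fisher information, and at most $W$ states between draws. We allow every coupling that is nonnegative, pairs the runs draw by draw, and keeps runs at equal parameters identical. We allow every inference algorithm whose differentiated output is unbiased given the sampled run.

When $\min(n,W)\ge C\log^4 n$ for an absolute constant $C$, the minimax per-sample variance is $\Theta(n\min(n,W))$, whereas REINFORCE achieves $O(n)$. The lower bound holds even with exact inference, on an explicit program that denotes a single Bernoulli($\theta$) draw. The upper bound needs no mixing assumption and only one simulated alternative path per draw. Dropping any one of the three conditions on the coupling lets exact inference reach variance $O(n)$.

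## 1 Introduction

Let $\ell(\theta)$ be the expected output of a probabilistic program with a real parameter $\theta$. The GradInf system of Arya et al. [1] estimates $\ell'(\theta)$ in four steps. It couples a *primal* run at $\theta$ with a *residual* run at $\theta+\varepsilon$, fixes the primal run, infers the expected difference of the outputs, and differentiates at $\varepsilon=0$. In their experiments, estimators built this way beat existing baselines by up to 370x in time-adjusted variance.

### 1.1 The Challenge of Bounding Every Scheme

Could a good enough coupling and inference algorithm always compete with REINFORCE [2]? An example on which one estimator fails does not answer this question. Couplings are programmable, so a user can tailor one to the program and its objective, and can steer diverged runs back together. Inference may be exact. A lower bound must survive all of these choices.

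Upper bounds face a different obstacle. Analyses of coupled estimators usually assume that the chain is ergodic or that coupled runs meet quickly [3–5]. A general program offers neither guarantee.

### 1.2 Our Approach

We treat the design of an estimator as a minimax problem over finite-state, straight-line programs. We call a scheme *admissible* if its couplings are nonnegative, lock-step and diagonal, and its differentiated inference is conditionally unbiased (§3). The coupling primitives behind all four new estimators of [1] meet the three coupling conditions. Table 1 summarizes our results.

**Table 1.** Worst-case variance on programs with output in $[0,1]$, $n$ parameter-dependent draws of Fisher information at most 4, and at most $W$ states.

| Coupling | Inference | Variance | Reference |
|---|---|---|---|
| None (REINFORCE) | None | $\le n$ | standard, §3 |
| Common random numbers | Any admissible | $\ge n^2$, already for $W=2$ | Prop. 6.1 |
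| Any admissible | Any admissible | $\ge 2^{-28}n\min(n,W)$, if $\min(n,W)\ge C\log^4 n$ | Thm. 4.6 |
| Coalescing (admissible) | One phantom per draw | $\le 12\,n\min(n,W)$ | Thm. 5.2 |
| Signed | Exact | $\le 9n/4$ | Prop. 6.3 |

Thus $O(\log\log n)$ bits of program state can make every admissible scheme lose to REINFORCE by an unbounded factor, and $\log_2 n$ bits can make that factor of order $n$.

### 1.3 Contributions

- **Lower Bound.** We construct a program on which every admissible scheme has variance $\Omega(n\min(n,W))$, provided $\min(n,W)\ge C\log^4 n$ (§4).
- **Matching Estimator.** We give one coupling rule that attains this order on the whole class. In that range, exact inference therefore improves the minimax variance by at most a constant factor over plain simulation (§5).
- **Scope of the Barrier.** We show that admissible schemes have variance $\Omega(n^2)$ for almost every Boolean function of $n$ fair flips, and that each condition on the coupling is necessary (§6).

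## 2 Overview

### 2.1 How a Coupling Creates Variance That Inference Cannot Remove

**Example Model.** Keep a state $x\in\{1,\dots,K\}$, where $2\le K\le n$. In each of $n$ rounds, draw $b\leftarrow\mathsf{flip}\ \theta$, draw a table of $2K$ uniform states one at a time, and replace $x$ by the entry indexed by $(x,b)$. Finally, draw $K$ fair bits one at a time and return the one indexed by $x$. Only the selected entry is stored, so $3K$ states suffice. Take $\theta=1/2$.

**Step 1: The Runs Separate.** Under any lock-step coupling, each pair of flips differs with probability at least $\varepsilon$.

**Step 2: They Cannot Be Steered Back.** Runs with different indices read different draws, and the later draw is uniform given everything before it. So diverged runs merge with probability exactly $1/K$ per round, whatever the coupling. The outputs differ with probability at least $D\varepsilon-o(\varepsilon)$, where
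$$D=\tfrac12\sum_{i=1}^{n}(1-1/K)^i\ge 0.31\,(K-1).$$

**Step 3: Disagreement Becomes Variance.** If the primal output is 0, every disagreement raises the estimate. If it is 1, every disagreement lowers the estimate. These effects cancel only on averaging over the primal run, which inference holds fixed. The variance is therefore at least $D^2$ (Lemma 4.1).

### 2.2 From the Example to a Sharp Bound

The example gives order $\min(n,W)^2$ and spends order $nW$ auxiliary draws. Three problems remain.

**(C1)** *Can runs be kept apart with few draws?* We replace each table by a polylogarithmic number of time slots, which different states rarely share.

**(C2)** *Can runs stay apart for many more than $W$ flips?* We let each run choose at random *when* it does its work. Nesting these choices adds little state and yields $D\asymp\sqrt{nW}$.

**(C3)** *Why can no program do worse?* Two independent runs have only one last meeting. This fact bounds the second moment of a suitable estimator by $O(nW)$.

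## 3 Core Model

**Programs.** A *program* consists of finite sets $S_0,\dots,S_T$ with $|S_0|=1$, Markov kernels $P_t^\theta$ from $S_{t-1}$ to $S_t$, and an output map $f:S_T\to[0,1]$. Each step is one primitive draw or one deterministic update, and the state holds the live variables. The kernels are differentiable at the point of interest $\theta_0$, and their supports are constant near it.

Let $X$ be a run at $\theta_0$. A *node* is a pair $v=(t,x)$ with $x\in S_{t-1}$. Define
$$\mu(v)=\Pr(X_{t-1}=x),\qquad p_v=P_t^{\theta_0}(x,\cdot),$$
$$s_v(y)=\partial_\theta\log P_t^\theta(x,y)\big|_{\theta_0},\qquad I(v)=\sum_y p_v(y)s_v(y)^2 .$$
The *width* of the program is $\max_t|S_t|$. The class $\mathcal P(n,W)$ contains the programs of width at most $W$ in which at most $n$ kernels depend on $\theta$ and every $I(v)\le4$. The constant 4 is the Fisher information of $\mathsf{flip}\ \theta$ at $1/2$.

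Write $s_t$ for the score of step $t$ along $X$. The $s_t$ are martingale differences, so the REINFORCE estimator $(f(X_T)-\frac12)\sum_t s_t$ has second moment at most
$$\tfrac14\sum_v\mu(v)I(v)\le n. \tag{3.1}$$
In particular, $\ell'(\theta_0)^2\le n$.

**Couplings.** A scheme specifies, for each small $\varepsilon\ge0$, a coupling of $X$ with a run $Y$ at $\theta_0+\varepsilon$. We consider three conditions.

- **(H1) Nonnegative.** The coupling is a probability measure.
- **(H2) Lock-step.** Given both histories up to time $t-1$, the pair $(X_t,Y_t)$ has marginals $P_t^{\theta_0}(X_{t-1},\cdot)$ and $P_t^{\theta_0+\varepsilon}(Y_{t-1},\cdot)$.
- **(H3) Diagonal.** At $\varepsilon=0$ we have $Y=X$.

On a sequence of primitive draws, the coupling transformation of [1, §4] enforces (H2), because each coupled primitive must have the correct marginals. Its CRN and MAX-INDEP primitives satisfy (H1) and (H3). Our couplings may also depend on both histories, on $f$, and on the rest of the program. Couplings are nonnegative unless we call them signed.

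**Estimators.** A scheme also specifies a random variable $G$, defined jointly with $X$, such that
$$\mathbb E[G\mid X]=\frac{d}{d\varepsilon}\Big|_{0^+}\mathbb E_\varepsilon\big[f(Y_T)-f(X_T)\mid X\big]. \tag{3.2}$$
Steps 3 and 4 of [1, §2.1] give (3.2) whenever inference is unbiased given the primal run and differentiation commutes with that conditional expectation. Factorizations that fix additional randomness are covered by the tower property. *Exact inference* returns the right side of (3.2). Averaging over $X$ gives $\mathbb EG=\ell'(\theta_0)$.

A scheme is *admissible* if it satisfies (H1)–(H3) and (3.2). We study
$$V(n,W)=\sup_{\text{programs in }\mathcal P(n,W)}\ \ \inf_{\text{admissible schemes}}\ \operatorname{Var}G .$$

## 4 A Program That Defeats Every Admissible Scheme

We first reduce the lower bound to a property of couplings. All proofs appear in the appendices.

**Lemma 4.1 (Variance Floor).** *Let $f$ take values in $\{0,1\}$. If an admissible scheme satisfies $\Pr_\varepsilon(f(X_T)\ne f(Y_T))\ge D\varepsilon-o(\varepsilon)$ with $D\ge0$, then $\mathbb EG^2\ge D^2$. If $f(X_T)$ is also a fair bit, then $\operatorname{Var}G\ge D^2$.*

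**Building Blocks.** Fix $\theta_0=1/2$, an integer $L\ge2$, and integers $h\ge1$ and $m\ge h$ with $2h\le L$. A *tag* is an $h$-bit string, and $g=2^h$ is the number of tags. Choose a prime $r\in[2L^2,4L^2]$. We read a bit string $k$ as the polynomial $k(u)=\sum_i k_iu^i$ over $\mathbb F_r$. Put
$$\beta=\frac12+\frac1{4L},\qquad\text{so that}\quad \beta\le\frac23\quad\text{and}\quad(2\beta)^j\le2\ \text{ for } j\le L .$$

```
coin(k):
  M := 0
  for u = 0..r-1, for a = 0..r-1:
    p := if M = 0 and k(u) = a then 1/(r-u) else 0
    M <- categorical((M, +1, -1), (1-p, p/2, p/2))
  return 1 if M = +1, else 0

base(x):
  R := h zeros followed by x        # 2h bits, newest on the right
  repeat m times:
    b <- flip θ
    z <- coin(R followed by b)
    R := R with its oldest bit dropped and z appended
  return the newest h bits of R

delay(A)(x):
  z <- coin(x)
  window 0: if z = 0 run A on x, otherwise idle
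  window 1: if z = 1 run A on x, otherwise idle
  return the output of A
```

Each window has as many steps as $A$. An idle run takes deterministic steps and stores only its input or its output, so the program remains straight-line.

The coin resolves (C1).

**Lemma 4.2 (Keyed Coin).** *The output of $\mathsf{coin}(k)$ is a fair bit. If $k\ne k'$ have the same length, at most $L+1$, then under every lock-step coupling $\mathsf{coin}(k)$ and $\mathsf{coin}(k')$ agree with probability at most $\beta$.*

**A Compositional Invariant.** For (C2), we track how easily two runs can merge and how often they must separate.

**Definition 4.3.** A program fragment from tags to tags is a *$(c,D)$-scrambler* if its output is uniform for every input and every $\theta$, and there is a function $\rho$ with $\rho(\varepsilon)/\varepsilon\to D$ such that the following holds. For all small $\varepsilon>0$ and every lock-step coupling of runs at $1/2$ and $1/2+\varepsilon$:

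- (a) distinct inputs give equal outputs with probability at most $c$;
- (b) equal inputs give distinct outputs with probability at least $\rho(\varepsilon)$.

**Lemma 4.4 (Base).** *If $c_0=4/g+2m/g^2\le1/2$, then $\mathsf{base}$ is a $(c_0,m/6)$-scrambler.*

**Lemma 4.5 (Composition).** *Let $A$ be a $(c,D)$-scrambler.*

1. *If $k\ge2$ and $kc\le1$, the $k$-fold iterate $A^k$ is a $(kc,\ kD(1-kc/2))$-scrambler.*
2. *The fragment $\mathsf{delay}(A)$ is a $(\beta c+1/g,\ D)$-scrambler.*

**The Hard Program.** Define
$$A_0=\mathsf{base},\qquad A_j=\mathsf{delay}(A_{j-1})^2 .$$
Each level quadruples the number of flips, nearly doubles $D$, and nearly preserves $c$. It adds only $g$ states. The program $\mathsf{hard}$ starts from the zero tag, runs $A_d^{\,L}$, and ends with $\mathsf{delay}(\mathsf{flip}\ \theta)$.

**Theorem 4.6 (Lower Bound).** *Let $n\ge2$ and $\min(n,W)\ge2^{13}\lceil\log_2n\rceil^4$. For suitable $L,h,m,d$, the program $\mathsf{hard}$ lies in $\mathcal P(n,W)$, has $O(n\log^4n)$ steps in total, and has output law Bernoulli($\theta$). At $\theta_0=1/2$, every admissible scheme for it satisfies*
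$$\operatorname{Var}G\ge2^{-28}\,n\min(n,W).$$

## 5 A Coupling That Attains the Limit

**The Coalescing Coupling.** When the two runs are in different states, advance them independently. When they are in the same state, with next-step laws $p$ and $q$, use
$$\Gamma(z,y)=\big(p(z)q(y)-q(z)p(y)\big)_+\quad(z\ne y),$$
$$\Gamma(z,z)=\sum_y\min\big(p(z)q(y),\,q(z)p(y)\big).$$
This is the product coupling with opposite moves cancelled. The identity $(a-b)_++\min(a,b)=a$ shows that its marginals are $p$ and $q$. It is diagonal when $p=q$, so (H1)–(H3) hold. As a GradInf primitive, it takes the current state as an extra argument.

**The Estimator.** At every node $v$, draw $\phi(v),\psi(v)\sim p_v$, all independently. The primal run follows $\phi$. Let $v_t$ be its node at step $t$. *Phantom $t$* moves from $v_t$ to $\psi(v_t)$, then follows $\phi$, and ends at a state $Y^{(t)}$. Define
$$w_v=\big(s_v(\psi(v))-s_v(\phi(v))\big)_+,\qquad G=\sum_t w_{v_t}\big(f(Y^{(t)})-f(X_T)\big). \tag{5.1}$$
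Only the parameter-dependent steps contribute, and the draws can be made lazily. Scores have mean zero, so symmetry gives $\mathbb Ew_v^2=I(v)$. Also,
$$|G|\le N:=\sum_tN_t,\qquad N_t:=w_{v_t}\mathbf 1\{Y^{(t)}\ne X_T\}.$$

**Counting Last Meetings.** For $U\subseteq S_T$, let $\delta_U(v)$ be the probability that the $\phi$-paths starting from $\phi(v)$ and $\psi(v)$ end at different states, the first of them in $U$. The next lemma resolves (C3).

**Lemma 5.1 (Last Meeting).** *Take any finite chain with a fixed start. Let each $w_v$ be any nonnegative function of $(\phi(v),\psi(v))$, with $\sum_v\mathbb Ew_v^2\le J$. For every $U\subseteq S_T$,*
$$\mathbb E\big[N\,\mathbf 1\{X_T\in U\}\big]\le\sum_v\mu(v)\sqrt{\mathbb E[w_v^2]\,\delta_U(v)}\le\sqrt{J\Pr(X_T\in U)} .$$

The square root of $\Pr(X_T\in U)$ lets us apply the lemma twice, which controls the second moment without a logarithmic loss.

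**Theorem 5.2 (Upper Bound).** *For every program, the coalescing coupling with the estimator (5.1) is admissible, and*
$$\mathbb EG^2\le3\sum_vI(v).$$
*On $\mathcal P(n,W)$ it satisfies $\mathbb EG^2\le\min(12nW,\,4n^2)$.*

The bound (3.1) for REINFORCE *averages* the Fisher information over the states of each step. Theorem 5.2 *sums* it, and Theorem 4.6 shows that this cost is unavoidable in the worst case.

**Corollary 5.3.** *If $n\ge2$ and $\min(n,W)\ge2^{13}\lceil\log_2n\rceil^4$, then $V(n,W)=\Theta(n\min(n,W))$.*

## 6 Applications

**(Q1) Do common random numbers attain the limit?** They do not when $W\ll n$.

**Proposition 6.1.** *Consider the width-2 program that returns the parity of $n$ draws of $\mathsf{flip}\ \theta$, at $\theta_0=1/2$. If the flips use the CRN coupling of [1], every estimator satisfying (3.2) has variance at least $n^2$. The estimator (5.1) has variance at most $24n$.*

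**(Q2) Does the barrier need a contrived schedule?** At unrestricted width it does not. It occurs for typical objectives, with no auxiliary draws.

**Proposition 6.2.** *Choose $f:\{0,1\}^n\to\{0,1\}$ uniformly at random. Consider the program that makes $n$ successive draws of $\mathsf{flip}\ \theta$ and applies $f$, at $\theta_0=1/2$. With probability tending to 1 as $n\to\infty$, every admissible scheme has variance at least $n^2/6400-n$.*

**(Q3) How can a designer escape the barrier?** Given exact inference, it suffices to give up one condition.

**Proposition 6.3.** *Fix a program in $\mathcal P(n,W)$ and any two of (H1)–(H3). There are couplings satisfying those two conditions for which exact inference has variance at most $4n$. If (H1) is the omitted condition, the bound improves to $9n/4$.*

Signed primitives appear in [1] as a way to reproduce existing estimators. Our results show that a lock-step, diagonal scheme *needs* them to match the worst-case guarantee of REINFORCE.

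## 7 Related Work

**Variance of Coupled Estimators.** Phantom estimators come from perturbation analysis and measure-valued differentiation [6, 7], and (5.1) belongs to this family. Krishnamurthy and Vázquez-Abad [3] contrast bounded weak-derivative variance with linearly growing score variance on a fixed ergodic chain. Arya, Schauer and Seyer [4] and Wang and Rhee [5] work under assumptions on recoupling times. Burger et al. [8] report a kinetic model on which the score estimator beats an alternative-path estimator. These works analyze particular estimators. We optimize over all admissible schemes and assume no mixing.

**Limits of Lock-Step Couplings.** Lock-step couplings are also called co-adapted or bicausal. Kumar and Ramesh [9] showed that they can meet far more slowly than a chain mixes. The closest result to our lower bound is due to Beiglböck and Zona [10]: for $n$ flips perturbed by $\varepsilon$, the best bicausal coupling makes the *paths* differ with probability $n\varepsilon+O(\varepsilon^2)$. We need a one-bit *output* to differ, under a memory limit, against couplings that may repair earlier disagreements. The count of tree automorphisms in Proposition 6.2 follows the idea behind Vershik's nonstandard filtrations [11].

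**Small-Space Amplification.** The polynomial time slots in $\mathsf{coin}$ form a Nisan–Wigderson design [12]. Recursions that trade length for width are familiar from the coin problem, for which Braverman, Garg and Zamir [13] locate the small-width threshold at bias $n^{-1/3}$. That problem amplifies a change in the output law. Our recursion leaves the output law unchanged and amplifies the disagreement forced on every lock-step coupling.

**Coalescing Walks.** Running two chains independently until they meet is Doeblin's coupling [14], and last-meeting decompositions are classical. What we add is the weighted second-moment bound and its sharpness. The signed coupling of Proposition 6.3 is a stepwise form of the leave-one-out idea, which [1] also expresses with signed weights.

## 8 Limitations

**Cost.** We bound variance per sample and do not charge for computation. For small $W$, one can differentiate the program exactly by dynamic programming. This corresponds to dropping (H3).

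**Program Form.** The program $\mathsf{hard}$ is artificial, and its difficulty lies in how it is written. The bound does not cover rewriting it, fusing its draws, or using couplings that realign them. It is consistent with the gains measured in [1].

**Range.** The constants in Theorem 4.6 are not optimized, and the example of §2 is the relevant one at practical sizes. We do not determine $V(n,W)$ for widths below order $\log^4n$.

## 9 Conclusion

For bounded finite-state programs with $\min(n,W)\ge C\log^4 n$, admissible gradient inference has minimax variance $\Theta(n\min(n,W))$. A simple coupling with plain simulation attains this order. A better worst-case guarantee within the workflow requires negative weights, couplings that leave lock-step, or runs that separate even at equal parameters.

## A Deferred Material for §4

Conditioning a lock-step coupling on both histories up to a fixed time leaves a lock-step coupling of the remaining steps. In particular, each run's future then has its usual law. We use both facts throughout.

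**Proof of Lemma 4.1.** Let $\sigma=2f(X_T)-1$. Then
$$\sigma\,\big(f(Y_T)-f(X_T)\big)=-\mathbf 1\{f(X_T)\ne f(Y_T)\}.$$
The run $X$ takes finitely many values, and its law does not depend on $\varepsilon$. Multiplying (3.2) by $\sigma$ and averaging gives
$$\mathbb E[\sigma G]=-\frac{d}{d\varepsilon}\Big|_{0^+}\Pr\nolimits_\varepsilon\big(f(X_T)\ne f(Y_T)\big)\le-D,$$
because the probability vanishes at $\varepsilon=0$ by (H3). Since $\sigma^2=1$, Cauchy–Schwarz gives $\mathbb EG^2\ge D^2$. If $\mathbb E\sigma=0$, the same argument applies to $G-\mathbb EG$. ∎

**Proof of Lemma 4.2.** The variable $M$ changes exactly once. It does so at step $(u,k(u))$ for a uniformly distributed $u$, and takes a fair sign.

By (H2), the variables $M,M'$ of the two runs are both martingales for the joint history, and both start at 0. Their final values therefore satisfy
$$\mathbb E[MM']=\sum_{(u,a)}\mathbb E\big[\Delta M_{u,a}\,\Delta M'_{u,a}\big].$$
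A term vanishes unless $k(u)=a=k'(u)$. Such a term is at most $\mathbb E|\Delta M_{u,a}|=1/r$. Distinct polynomials of degree at most $L$ agree at no more than $L$ points, so $\mathbb E[MM']\le L/r\le1/(2L)$. Hence $\Pr(M=M')=(1+\mathbb E[MM'])/2\le\beta$. ∎

**Proof of Lemma 4.4.** Within one run the bits $z$ are independent and fair. As $m\ge h$, the output is uniform.

Call a round *lucky* if the two registers differ at its start and the two new bits agree. Different registers give different keys, so by Lemma 4.2 a round is lucky with conditional probability at most $\beta$. Any $j\le L$ prescribed rounds are thus all lucky with probability at most $\beta^j\le2\cdot2^{-j}$.

*Claim.* Suppose the registers differ in one of their newest $h$ positions and at least $h$ rounds remain. Then the outputs agree with probability at most $c_0$.

Number the remaining rounds from 1. If the outputs agree, one of three cases holds.

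1. The registers never become equal. Then the last $h$ rounds are lucky.
2. They first become equal after round $i\le2h$. The initial difference stays in the register for the first $h$ rounds, so $i>h$. The bits of rounds $1,\dots,i$ are all still in the register, so rounds $1,\dots,h$ are lucky.
3. They first become equal after round $i>2h$. Then the $2h$ rounds ending at $i$ are lucky.

The total probability is at most $2/g+2/g+m\cdot2/g^2=c_0$. This proves the claim, and with it property (a).

For (b), consider a round that starts with equal registers. The flips differ with conditional probability at least $\varepsilon$. When they do, the keys differ, so the new bits differ with probability at least $1-\beta\ge1/3$. Some round therefore produces different bits with probability at least $1-(1-\varepsilon/3)^m$.

Condition on the histories through the first such round. If fewer than $h$ rounds remain, the outputs certainly differ. Otherwise the claim shows that they differ with probability at least $1-c_0\ge1/2$. So we may take $\rho(\varepsilon)=\frac12\big(1-(1-\varepsilon/3)^m\big)$. ∎

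**Proof of Lemma 4.5.** Both constructions have uniform output.

(1) Distinct inputs give equal outputs only if some copy of $A$ merges them, so (a) follows from a union bound. For (b), let $a_i$ be the probability that the tags differ after $i$ copies. Then $a_0=0$ and
$$a_{i+1}\ge(1-c)a_i+\rho(1-a_i)=\rho+(1-c-\rho)a_i .$$
For small $\varepsilon$ we have $1-c-\rho\ge0$, so $a_k\ge\rho\sum_{i<k}(1-c-\rho)^i$. After division by $\varepsilon$, this bound tends to
$$D\sum_{i<k}(1-c)^i\ge D\sum_{i<k}(1-ic)\ge kD(1-kc/2).$$

(2) Condition on both histories through the coin. If the runs chose the same window, they form a lock-step coupling of $A$. If they chose different windows, the later output is uniform given the earlier one, so the outputs agree with probability $1/g$.

Distinct inputs choose the same window with probability at most $\beta$, which gives (a). Equal inputs give distinct outputs with probability at least $\min(\rho(\varepsilon),1-1/g)$, which equals $\rho(\varepsilon)$ for small $\varepsilon$. ∎

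**Proof of Theorem 4.6.** Replacing $W$ by $\min(n,W)$, we may assume $W\le n$.

*Parameters.* Let $L=\lceil\log_2n\rceil$. Let $g=2^h$ be the largest power of two with $8g^2\le W$. Then $g^2>W/32$, so $g\ge16L^2$, and $2h\le L$. Put $m=\lfloor g^2/(16L)\rfloor$. Then $m\ge g^2/(32L)\ge h$ and
$$W/1024<mL\le W/128 .$$
Let $d\ge0$ be the largest integer with $mL4^d\le n/2$. Then $d\le L$ and $mL4^d>n/8$.

*Resources.* The fragment $\mathsf{base}$ stores $(R,b,M)$, so its width is at most $6g^2$. A delay needs $3g$ states during its coin and adds $g$ idle states during its windows. The total width is at most $6g^2+dg\le W$.

There are $mL4^d+2\le n$ parameter-dependent steps. At each of them, every state either flips or idles, so $I(v)\le4$. There are $O(n)$ coins, each with $r^2\le16L^4$ steps. The output is one draw of $\mathsf{flip}\ \theta$.

*Merging.* Define $c_j=2\beta c_{j-1}+2/g$. For $0\le j\le d$,
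$$c_j\le(2\beta)^j\Big(c_0+\frac{2j}{g}\Big)\le\frac8g+\frac1{4L}+\frac{4L}{g}\le\frac{12L}{g}+\frac1{4L}\le\frac1L .$$

*Separating.* By Lemmas 4.4 and 4.5, $A_j$ is a $(c_j,D_j)$-scrambler, where $D_0=m/6$ and $D_j=2D_{j-1}(1-c_j/2)$. Thus
$$D_d\ge2^dD_0\Big(1-\frac d{2L}\Big)\ge\frac{m2^d}{12}.$$
Since $Lc_d\le1$, Lemma 4.5 shows that the tags after $A_d^{\,L}$ differ with probability at least $\varepsilon\,mL2^d/24-o(\varepsilon)$.

*Output.* Distinct tags choose different windows in the final delay with probability at least $1/3$. The two returned flips are then independent and the primal one is fair, so they differ with probability $1/2$. Lemma 4.1 applies with $D=mL2^d/144$, and
$$\operatorname{Var}G\ge\frac{(mL)(mL4^d)}{144^2}\ge\frac{nW}{1024\cdot8\cdot144^2}\ge2^{-28}nW.\qquad∎$$

## B Deferred Material for §5

**Proof of Lemma 5.1.** The event that $X$ visits $v=(t,x)$ depends only on draws at steps before $t$. It is therefore independent of $w_v$ and of the two paths leaving $v$. By Cauchy–Schwarz, the node $v$ contributes at most $\mu(v)\sqrt{\mathbb E[w_v^2]\,\delta_U(v)}$ to $\mathbb E[N\mathbf 1\{X_T\in U\}]$. This proves the first inequality.

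Now run two fully independent copies of the chain. Let $B_v$ be the event that both visit $v$, that they differ at every time from $t$ to $T$, and that the first ends in $U$. Two $\phi$-paths use independent draws until they meet, and they end at different states exactly when they never meet. Hence $\Pr(B_v)=\mu(v)^2\delta_U(v)$.

The events $B_v$ are disjoint, because each specifies the last meeting. Therefore
$$\sum_v\mu(v)^2\delta_U(v)\le\Pr(X_T\in U).$$
Cauchy–Schwarz over $v$ gives the second inequality. ∎

**Proof of Theorem 5.2.**

*Admissibility.* Given the whole path $X$, the residual run is a Markov chain. When $Y_{t-1}=X_{t-1}$, it moves with law $\Gamma(X_t,\cdot)/p_{v_t}(X_t)$. Otherwise it uses its own kernel.

At a node $v$, the perturbed law is $q(y)=p_v(y)(1+\varepsilon s_v(y)+o(\varepsilon))$. So, given $X$, the probability that $Y$ first leaves $X$ at step $t$ and moves to $y$ is
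$$\varepsilon\,p_{v_t}(y)\big(s_{v_t}(y)-s_{v_t}(X_t)\big)_++o(\varepsilon).$$
As $\varepsilon\to0$, its later transitions converge to the following rule: move independently at $\theta_0$ until hitting $X$, then follow $X$. This is the law of phantom $t$ given $X$ and $\psi(v_t)=y$, since conditioning on $X$ fixes $\phi$ only along $X$. Summing over $t$ and $y$ proves (3.2).

*Diagonal terms.* Let $J=\sum_vI(v)$ and expand
$$\mathbb EN^2=\sum_t\mathbb EN_t^2+2\sum_t\mathbb E\Big[N_t\sum_{j>t}N_j\Big].$$
The first sum is at most $\sum_v\mu(v)I(v)\le J$.

*Cross terms.* Fix $t$. Let $\mathcal G$ be generated by all draws at steps up to $t$ and by the entire path $\gamma$ of phantom $t$. Conditioning on $\mathcal G$ fixes $\phi$ at the nodes of $\gamma$. All other draws after step $t$ keep their independent laws.

The primal run after time $t$ is thus a run of a modified chain. This chain starts at $X_t$, and its nodes on $\gamma$ move deterministically along $\gamma$. At those nodes set $\psi=\phi$ and $w=0$. On the event $X_T\ne Y^{(t)}$ the primal run avoids them, so this change leaves every $N_j$ with $j>t$ unaltered.

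Apply Lemma 5.1 to the modified chain with $U=S_T\setminus\{Y^{(t)}\}$. Writing $H=\Pr(X_T\ne Y^{(t)}\mid\mathcal G)$, we obtain
$$\mathbb E\Big[\mathbf 1\{X_T\ne Y^{(t)}\}\sum_{j>t}N_j\ \Big|\ \mathcal G\Big]\le\sqrt{JH}.$$
The weight $w_{v_t}$ is $\mathcal G$-measurable, and $\mathbb E[H\mid v_t=v]=\delta_{S_T}(v)$. By Cauchy–Schwarz conditional on $v_t$,
$$\mathbb E\Big[N_t\sum_{j>t}N_j\Big]\le\sqrt J\;\mathbb E\big[w_{v_t}\sqrt H\big]\le\sqrt J\sum_{v\text{ at step }t}\mu(v)\sqrt{I(v)\,\delta_{S_T}(v)} .$$
Sum over $t$ and apply the second inequality of Lemma 5.1 to the original chain with $U=S_T$. The result is at most $J$. Hence $\mathbb EG^2\le\mathbb EN^2\le3J$.

*The class $\mathcal P(n,W)$.* Here $J\le4nW$. Moreover, $N$ has at most $n$ nonzero terms, each of $L^2$ norm at most 2, so $\mathbb EN^2\le4n^2$. ∎

## C Deferred Material for §6

**Proof of Proposition 6.1.** Under CRN, the $n$ pairs of flips differ independently with probability $\varepsilon$. The parities then differ with probability $n\varepsilon+o(\varepsilon)$, and the primal parity is fair. Apply Lemma 4.1 and Theorem 5.2. ∎

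**Proof of Proposition 6.2.** Fix a prefix $x$ of length less than $\lceil n/2\rceil$. The restrictions $f(x0\,\cdot)$ and $f(x1\,\cdot)$ are independent random labelings of the leaves of a binary tree of depth $k\ge\lfloor n/2\rfloor$.

Backward induction computes the least probability that the outputs differ, over lock-step couplings started from $x0$ and $x1$. Each step minimizes a linear function over the couplings of two Bernoulli laws. These couplings form a segment whose endpoints are continuous in $\varepsilon$. At $\varepsilon=0$, the endpoints make the two bits equal or opposite. So the minimum is continuous in $\varepsilon$, and at $\varepsilon=0$ it is attained by a tree automorphism.

Group the leaves into $Q=2^{k-1}$ sibling pairs. Automorphisms induce fewer than $2^Q$ matchings between the pairs of the two trees. Under a fixed matching, matched pairs contain equally many ones with probability $3/8$, independently. The probability that some matching has at most $Q/20$ pairs with unequal counts is at most
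$$2^Q\binom{Q}{\lfloor Q/20\rfloor}\Big(\frac38\Big)^{0.95Q}\le2^{(1+0.29-1.34)Q}=2^{-Q/20}.$$
Each such pair contains a mismatched leaf. Take a union bound over the fewer than $2^n$ prefixes. With probability tending to 1, all the minima at $\varepsilon=0$ are at least $1/40$.

Under any lock-step coupling, the runs first differ within the first $\lceil n/2\rceil$ flips with probability at least $1-(1-\varepsilon)^{\lceil n/2\rceil}$. Lemma 4.1 therefore applies with $D=n/80$. Subtracting $\ell'(\theta_0)^2\le n$ gives the claim. ∎

**Proof of Proposition 6.3.** Let $S(X)=\sum_ts_t$, so that $\mathbb ES(X)^2\le4n$.

*Without (H3).* Couple the runs independently. The right side of (3.2) is the constant $\ell'(\theta_0)$.

*Without (H2).* Apply $\Gamma$ to the two laws of the entire path. With $X'$ an independent copy of $X$, exact inference returns
$$G=\mathbb E\big[(S(X')-S(X))_+\,(f(X'_T)-f(X_T))\mid X\big].$$
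Hence $\mathbb EG^2\le\mathbb E(S(X')-S(X))_+^2=\mathbb ES(X)^2\le4n$.

*Without (H1).* While the two histories agree, use
$$\Gamma^\pm(z,y)=\tfrac12\big(p(z)q(y)-q(z)p(y)\big)+\tfrac12\big(p(z)+q(z)\big)\mathbf 1\{z=y\}.$$
After the first disagreement, advance the runs independently. The signed measure $\Gamma^\pm$ has marginals $p$ and $q$, and it is diagonal when $p=q$.

Let $\bar f_t(y)$ be the expected output at $\theta_0$ from state $y$ at time $t$. Decomposing by the first disagreement gives
$$G=\tfrac12\sum_t\sum_yp_{v_t}(y)\big(s_{v_t}(y)-s_t\big)\big(\bar f_t(y)-f(X_T)\big).$$
With $a_t=\sum_yp_{v_t}(y)s_{v_t}(y)\bar f_t(y)$, this becomes
$$2G=\sum_ta_t+\big(f(X_T)-\tfrac12\big)S(X)-\sum_ts_t\big(\bar f_{t-1}(X_{t-1})-\tfrac12\big).$$
The second term has second moment at most $n$ by (3.1). So does the third, whose summands are martingale differences.

For the first term, Cauchy–Schwarz gives $a_t^2\le4\operatorname{Var}(\bar f_t(X_t)\mid X_{t-1})$, and at most $n$ of the $a_t$ are nonzero. Since $\bar f_t(X_t)$ is a martingale, the expected conditional variances sum to $\operatorname{Var}f(X_T)\le1/4$. Thus $\mathbb E(\sum_ta_t)^2\le n$. The triangle inequality in $L^2$ now gives $\mathbb EG^2\le9n/4$. ∎
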